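# Output regulation through unknown and sign-blind error sensors via linear internal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks what an internal model has to be told about the regulation error. As in the data-driven design of Liu and Guo, state feedback cancels known nonlinearities, and the exosignals are constants and sinusoids with known frequencies. The error is read through a static scalar sensor that may be unknown, non-monotone, or blind to the sign.

For single-input single-output (SISO) plants with relative degree one and bounded inverse dynamics, and exosignals with no constant term, we construct one linear time-invariant internal model that regulates globally through every admissible sensor. A sensor is admissible if it vanishes at zero, obeys a given Lipschitz bound, and has no dead zone at zero. For SISO plants that are linear and stable after cancellation, and frequencies that are multiples of the lowest positive one, such a regulator exists if and only if there is no constant mode and the plant has no zero at any harmonic. For the same plants, arbitrary frequencies, and the sensor $|e|$, the exact condition is classical nonresonance and no constant mode. Under a rank condition, periodic gains extend regulation from $\|e\|$ to constants and vector errors.

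## 1. Introduction

Many sensors report how large an error is, but not its direction. Range finders and power detectors are examples. Other sensors, such as phase detectors, have characteristics that fold back and are poorly calibrated. Classical output regulation excludes all of these, because its internal model is driven by the error itself [2, 3]. Passivity-based designs [4] also use the signed error, since they rely on the product of the error and the input.

Liu and Guo [1] recently developed a data-driven passivity-based regulator. To stabilize a non-zero equilibrium $x_{\mathrm e}$, they drive a linear internal model with $\|x-x_{\mathrm e}\|^2$, a signal that never changes sign. Their sufficient condition cannot be met for this signal (Remark 2), but the proposal raises a natural question. *Can a linear internal model regulate when it is not told the sign of the error, or even which function of the error it receives?*

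The closest results concern stabilization. Coron [5] showed that $\dot x=u$, $y=x^2$ can be stabilized by time-varying output feedback, but not by continuous time-invariant output feedback. Brivadis et al. [6] considered a stabilizable single-input system with a skew-symmetric state matrix and output $\|x\|^2/2$. They proved that invertibility of this matrix is necessary for time-invariant stabilization, and sufficient for semi-global stabilization by a nonlinear observer. Kjellqvist [7] controlled a discrete-time integrator from $|x|$ and noted that an alternating linear gain stabilizes it. Extremum seeking achieves exponential stabilization [8] and exact tracking [9] from cost measurements, using time-dependent probing and assumptions on the shape of the cost. To our knowledge, global regulation by a linear time-invariant (LTI) regulator has not been established for sign-blind sensors.

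This paper arranges the loop so that no static sensor can supply net energy to the internal model. A nonzero oscillation of the error makes the reading oscillate, and the stable part of the loop turns that oscillation into dissipation.

***Contribution.*** The first three results below concern SISO plants. The last three assume that state feedback makes the plant linear and stable.

- For relative degree one, bounded inverse dynamics, and no constant mode, we give an explicit regulator of the same order as the exosystem. It works globally for all admissible sensors, and its gain bound is sharp (Theorem 1).
- For harmonic exosignals that include the fundamental, we characterize the plants that admit a sensor-independent LTI regulator. Unstable zeros and any relative degree are allowed (Theorem 2).
- For arbitrary frequencies, we characterize LTI regulation from $|e|$. Convergence is exponential and survives small perturbations of the linear plant (Theorem 3).
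- If the transfer matrix has full column rank at the exosystem frequencies, a linear periodic regulator driven by $\|e\|$ reaches every zero-error steady state with those frequencies. This covers the equilibrium problem of [1] (Theorem 4).

***Outline.*** Section 2 states the problem, and Section 3 derives necessary conditions. Section 4 presents the sensor-independent designs. Sections 5 and 6 treat magnitude measurements with constant and periodic gains. Section 7 concludes.

***Notation.*** $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. A transfer function applied to a signal denotes the zero-state response. The mean of $f$ is $\langle f\rangle=\lim_{t\to\infty}t^{-1}\int_0^t f$. A continuous almost periodic function is determined by its Fourier coefficients $\langle f\mathrm e^{-i\nu t}\rangle$, and it has a positive mean if it is nonnegative and not identically zero [10]. In particular, a nonzero real trigonometric polynomial with zero mean takes both signs.

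## 2. Problem formulation

The plant and the exosystem are
$$
\dot x=AZ(x)+Bu+Ew,\qquad e=Cx+Fw,\qquad \dot w=Sw, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^p$ and $w\in\mathbb R^q$. The library $Z(x)=[x^\top\ Q(x)^\top]^\top$ is known and locally Lipschitz. The online measurements are $x$ and the scalar reading
$$
\rho=\phi(e).
$$
Thus, when $E=0$, all information about the reference comes through $\rho$.

**Assumption 1.** $S$ is skew-symmetric and has simple eigenvalues.

This assumption holds throughout. We set $\Omega=\{\omega\ge0: i\omega\text{ is an eigenvalue of }S\}$ and fix $\Xi\in\mathbb R^q$ such that $(S,\Xi)$ is controllable. The $q$-dimensional space of real trigonometric polynomials with frequencies in $\Omega$ is denoted by $\mathcal Y$.

**Assumption 2.** There is a gain $K$ such that $A+BK=[A_{\mathrm c}\ \ 0]$ with $A_{\mathrm c}$ Hurwitz.

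With $u=KZ(x)+v$, the plant becomes
$$
\dot x=A_{\mathrm c}x+Bv+Ew,\qquad P(s):=C(sI-A_{\mathrm c})^{-1}B. \tag{2}
$$

**Remark 1 (On the assumptions and the data).** Since $E$ and $F$ are arbitrary, Assumption 1 covers all exosignals considered in [1]. Assumption 2 is exact nonlinearity cancellation [11], and Theorem 1 does not need it.

Let $X_1,Z_0,U_0,E_0,M_0$ collect noise-free offline samples of $\dot x$, $Z(x)$, $u$, the signed error $e$, and a basis of $\mathcal Y$. If the stacked matrix below has full row rank, then
$$
\begin{bmatrix}Z_0\\U_0\\M_0\end{bmatrix}[G_1\ \ G_2]=\begin{bmatrix}I&0\\K&I\\0&0\end{bmatrix}
$$
is solvable for every $K$. By [1, Lemma 3], $A+BK=X_1G_1$, $B=X_1G_2$ and $[C\ \ 0]=E_0G_1$. Our designs use no other plant information, so they can be computed from such data. We state them in terms of the matrices.

**Definition 1 (Admissible sensors).** For $\kappa>0$, $\mathcal F_\kappa$ is the set of $\kappa$-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ that do not vanish identically on any neighbourhood of $0$. For $0<\mu\le\kappa$, $\mathcal F_{\kappa,\mu}$ consists of those $\phi\in\mathcal F_\kappa$ with $\max_{|e|\le a}|\phi(e)|\ge\mu a$ for all $a>0$.

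For example, $\mathcal F_1$ contains $e$, $-e$, $|e|$, $\max(e,0)$, $\sin e$, $\sin^2e$ and $e^2/(1+e^2)$.

A *linear regulator* for (2) is a finite-dimensional linear system with state $\eta$, inputs $(x,\rho)$ and output $v$. With $\chi=(x,\eta)$, the closed loop has the form
$$
\dot\chi=\mathcal A\chi+\mathcal B\phi(e)+\mathcal Ew,\qquad e=\mathcal C\chi+Fw. \tag{3}
$$

**Problem (Regulation through the sensor $\phi$).** Find a linear regulator such that

1. for $w=0$, the origin of (3) is globally asymptotically stable;
2. for all $E$, $F$ and initial conditions, $\chi$ is bounded and $e(t)\to0$.

Our necessary conditions allow the regulator to use $x$. Our constructions use $x$ only in a static feedback.

We repeatedly use the following *steady-state reduction*. Let $\phi(0)=0$, and let $\chi_{\mathrm{ss}}$ be a bounded solution of (3) with $e=0$. Then $\chi-\chi_{\mathrm{ss}}$ obeys (3) with $w=0$. For $m=p$, such a solution exists if $P(i\omega)$ is invertible on $\Omega$ and the bounded free motions of the regulator produce every $v\in\mathcal Y^m$. In that case, requirement 1 implies requirement 2.

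## 3. Limitations of time-invariant regulators

We first identify what an LTI regulator cannot do. The first block row of (3) shows that, for $\nu\in\mathbb R$ and $\beta\in\mathbb C$,
$$
(i\nu I-\mathcal A)\chi=\mathcal B\beta\quad\Longrightarrow\quad \mathcal C\chi\in\operatorname{range}P(i\nu). \tag{4}
$$

**Lemma 1.** Let Assumption 2 hold, and let $\phi:\mathbb R^p\to\mathbb R$ be locally Lipschitz with $\phi(0)=0$. Suppose that an LTI regulator solves the Problem.

(a) Then $p=1$. For each $\omega\in\Omega$ there is a vector $\bar\chi$ with $\mathcal A\bar\chi=i\omega\bar\chi$ and $\mathcal C\bar\chi=1$, and $P(i\omega)\ne0$.

(b) If $\phi\ge0$, then $\mathcal A$ is nonsingular and $0\notin\Omega$.

*Proof.* Take $E=0$ and $Fw=-\operatorname{Re}(y\mathrm e^{i\omega t})$ with $y\in\mathbb C^p$. Then $\chi$ is bounded and $\rho\to0$. Hence any limit point $\bar\chi$ of $t^{-1}\int_0^t\chi(s)\mathrm e^{-i\omega s}ds$ lies in $\ker(i\omega I-\mathcal A)$. Moreover, $\mathcal C\bar\chi=y/2$ if $\omega>0$, and $\mathcal C\bar\chi=\operatorname{Re}y$ if $\omega=0$. Thus $\mathcal C$ maps this kernel onto $\mathbb C^p$.

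If the kernel had dimension at least two, some left eigenvector $\ell$ for $i\omega$ would satisfy $\ell\mathcal B=0$. Then $|\ell\chi|$ would be conserved for $w=0$, contrary to requirement 1. Together with (4), this proves (a).

If $\mathcal A$ is singular, choose a real row $\ell\ne0$ with $\ell\mathcal A=0$ and $\ell\mathcal B\ge0$. For $\phi\ge0$ and $w=0$, the function $\ell\chi$ is nondecreasing. A solution with $\ell\chi(0)>0$ therefore cannot tend to zero. Hence $\mathcal A$ is nonsingular, and (a) gives $0\notin\Omega$. ∎

Part (b) is the familiar obstruction for positive controls [12], and it parallels the obstructions in [5, 6].

**Remark 2 (The squared virtual error).** Proposition 1 of [1] requires $[(X_1G_2)^\top\ \ 0]=\widetilde C\,\mathrm{blockdiag}(P_1,P_2)$ with $P_2\succ0$. This forces the nonlinear block of $\widetilde C$ to vanish. That block contains the coefficients of $x_j^2$ in $\|x-x_{\mathrm e}\|^2$, so the condition is infeasible. In addition, the integrator state of that regulator is monotone, so no zero-error motion of the closed loop attracts a full neighbourhood. This does not prevent individual trajectories from converging, as they do in the simulations of [1].

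## 4. Sensor-independent regulator design

In this section $m=p=1$. We introduce a loop whose energy balance holds for every sensor, and then realize it for two classes of plants.

### 4.1. An energy balance

Let $0\notin\Omega$, let $A_z$ be Hurwitz, and consider
$$
\dot\eta=S\eta-\Xi\rho,\quad \dot z=A_zz-B_z\rho,\quad e=\Xi^\top S^{-1}\eta+C_zz,\quad \rho=\phi(e). \tag{5}
$$
The transfer function from $-\rho$ to $e$ is $L=L_0+H$, where
$$
L_0(s)=\Xi^\top S^{-1}(sI-S)^{-1}\Xi=\sum_{\omega\in\Omega}\frac{\gamma_\omega}{s^2+\omega^2},\qquad H(s)=C_z(sI-A_z)^{-1}B_z,
$$
and all $\gamma_\omega>0$. Since $S^{-1}$ is skew-symmetric, $\dot e=\Xi^\top\eta+C_z\dot z$. Therefore
$$
W:=\tfrac12\|\eta\|^2+\int_0^e\phi(s)\,ds\qquad\text{satisfies}\qquad \dot W=\rho\,C_z\dot z. \tag{6}
$$

**Lemma 2.** Let $\phi\in\mathcal F_\kappa$ and $\kappa|L(0)|<1$. The only solution of (5) that is bounded on $\mathbb R$ and has constant $\rho$ is the zero solution.

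*Proof.* If $\rho\equiv\bar\rho$, then $z=A_z^{-1}B_z\bar\rho$ and $\eta=S^{-1}\Xi\bar\rho+\mathrm e^{St}\theta$ for some $\theta$. Hence $e=-L(0)\bar\rho+y$, where $y=\Xi^\top S^{-1}\mathrm e^{St}\theta$ has zero mean.

At a zero of $y$ we obtain $|\bar\rho|\le\kappa|L(0)||\bar\rho|$, so $\bar\rho=0$. Thus $\phi(y)\equiv0$. If $y\not\equiv0$, its range is a neighbourhood of $0$, which contradicts $\phi\in\mathcal F_\kappa$. So $y\equiv0$, and observability of $(\Xi^\top,S)$ gives $\theta=0$. ∎

### 4.2. Plants of relative degree one

**Assumption 3.** $CB\ne0$, and along any solution of (1) on an interval $[0,t_1)$, $t_1\le\infty$, boundedness of $e$ implies boundedness of $x$.

**Theorem 1.** Let $m=p=1$ and $0\notin\Omega$, and let Assumptions 1 and 3 hold. For $a,k>0$, consider
$$
\begin{aligned}
\dot\eta&=S\eta-\Xi\rho,\\
u&=(CB)^{-1}\big(-CAZ(x)-aCx+\Xi^\top(I+aS^{-1})\eta-k\rho\big).
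\end{aligned} \tag{7}
$$
All closed-loop solutions are bounded and satisfy $e(t)\to0$, for all $E$, $F$ and $\phi\in\mathcal F_\kappa$, if and only if
$$
\kappa\big(\|S^{-1}\Xi\|^2+k/a\big)<1. \tag{8}
$$

*Proof.* With $\Gamma=\Xi^\top(I+aS^{-1})$, the error satisfies
$$
\dot e=-ae+\Gamma\eta-k\rho+(CE+FS+aF)w.
$$
The matrix $I+aS^{-1}$ is invertible and commutes with $S$, so $(\Gamma,S)$ is observable. Hence some solution of $\dot\eta_{\mathrm{ss}}=S\eta_{\mathrm{ss}}$ cancels the last term.

Replace $\eta$ by $\eta-\eta_{\mathrm{ss}}$ and set $z=e-\Xi^\top S^{-1}\eta$. We obtain (5) with
$$
\dot z=-az-k\rho,\qquad C_z=1,\qquad L(0)=\|S^{-1}\Xi\|^2+k/a.
$$
For $V=W+az^2/(2k)$, identity (6) gives
$$
\dot V=\dot z\,(\rho+az/k)=-\dot z^2/k.
$$
The Cauchy–Schwarz inequality gives $e^2\le L(0)(\|\eta\|^2+az^2/k)$. Since $|\int_0^e\phi|\le\kappa e^2/2$,
$$
V\ge\tfrac12\big(1-\kappa L(0)\big)\big(\|\eta\|^2+az^2/k\big).
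$$
Under (8), $\eta$, $z$ and $e$ are therefore bounded. By Assumption 3, $x$ is bounded and the solution exists for all $t\ge0$. On an invariant set where $\dot V=0$, the state $z$ is constant along each solution, and hence so is $\rho$. LaSalle's principle and Lemma 2 give $(\eta,z)\to0$.

If (8) fails, then $\phi(e)=-e/L(0)$ belongs to $\mathcal F_\kappa$. For this sensor, every $\bar\rho\neq0$ gives an equilibrium of (5) with $e=-L(0)\bar\rho\ne0$. ∎

Apart from the choice of static feedback and the gain bound, (7) differs from the regulator of [1] only by the term $a\Xi^\top S^{-1}\eta$.

**Example 1.** Take the plant of [1, Example 2],
$$
\dot x_1=2x_2-x_1,\qquad \dot x_2=-x_1+x_2-x_1^2x_2+u+d,
$$
with $e=x_2-y_{\mathrm{ref}}$, where $d$ and $y_{\mathrm{ref}}$ are unknown sinusoids of frequency $2$. Assumption 3 holds. The choice $\Xi=[1\ 0]^\top$, $a=1$, $k=1/2$ gives
$$
\dot\eta_1=2\eta_2-\rho,\quad \dot\eta_2=-2\eta_1,\quad u=x_1-2x_2+x_1^2x_2+\eta_1-\tfrac12\eta_2-\tfrac12\rho .
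$$
Condition (8) reads $\kappa<4/3$. This one regulator therefore works globally for all seven sensors listed after Definition 1.

As a check, the linear sensor $\phi(e)=\lambda e$ gives the characteristic polynomial
$$
s^3+(1+\lambda/2)s^2+(4+\lambda)s+4+3\lambda .
$$
Its second Hurwitz determinant is $\lambda^2/2$, so it is stable exactly when $\lambda>-4/3$ and $\lambda\ne0$.

### 4.3. General plants with harmonic exosignals

By (6), the dissipation at frequency $\nu$ is measured by
$$
D(\nu):=\operatorname{Re}\big(i\nu H(i\nu)\big)=-\nu\operatorname{Im}H(i\nu).
$$
If $D\ge0$ everywhere, then $sL(s)$ is positive real. This excludes open right half-plane zeros and relative degrees above two. We show that, for periodic exosignals, dissipation is needed only at the harmonics and at high frequencies.

**Theorem 2.** Let $m=p=1$ and $\kappa>0$, and let Assumptions 1 and 2 hold. Suppose that $\Omega\subset\omega_0\mathbb Z$ for some positive $\omega_0\in\Omega$. There is one LTI regulator that solves the Problem for every $\phi\in\mathcal F_\kappa$ if and only if
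$$
0\notin\Omega\qquad\text{and}\qquad P(ij\omega_0)\ne0\quad\text{for all integers }j\ge1. \tag{9}
$$

*Proof of necessity.* Apply Lemma 1 with $\phi=\kappa|\cdot|$. Then $0\notin\Omega$, the matrix $\mathcal A$ is nonsingular, and $\mathcal A\chi_\star=i\omega_0\chi_\star$ for some $\chi_\star$ with $\mathcal C\chi_\star=1$.

Suppose that $P(i\nu)=0$ with $\nu=j\omega_0$. By (4), an eigenvector of $\mathcal A$ for $i\nu$ would give a nonzero periodic solution with $w=0$ and $e=0$. So there is no such eigenvector, and we may define
$$
\chi_j=(i\nu I-\mathcal A)^{-1}\mathcal B,\qquad \chi_0=-\mathcal A^{-1}\mathcal B .
$$
Again by (4), $\mathcal C\chi_j=0$.

Let $T_j$ be the Chebyshev polynomial, so that $T_j(\cos t)=\cos jt$ and $|T_j'|\le j^2$ on $[-1,1]$. Choose $\varepsilon>0$ with $\varepsilon j^2\le\kappa$ and $\varepsilon|\mathcal C\chi_0|\le1/2$. By the intermediate value theorem, some $e_0\in[-1/2,1/2]$ satisfies $e_0=-\varepsilon T_j(-e_0)\,\mathcal C\chi_0$. With $\operatorname{sat}$ the projection onto $[-1,1]$, the sensor
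$$
\phi(e)=\varepsilon\big(T_j(\operatorname{sat}(e-e_0))-T_j(-e_0)\big)
$$
belongs to $\mathcal F_\kappa$. The function
$$
\chi(t)=\operatorname{Re}\big(\chi_\star\mathrm e^{i\omega_0t}+\varepsilon\chi_j\mathrm e^{i\nu t}\big)-\varepsilon T_j(-e_0)\chi_0
$$
gives $e=e_0+\cos\omega_0t$ and $\rho=\varepsilon\cos\nu t-\varepsilon T_j(-e_0)$. It is therefore a periodic solution of (3) with $w=0$, contrary to requirement 1.

*Proof of sufficiency.* Let $r\ge1$ be the relative degree of $P$.

*Step 1: loop shaping.* Since $P(i\omega)\ne0$ on $\Omega$, there is a real strictly proper $R_0$, whose only poles are simple ones at $\pm i\Omega$, such that $PR_0$ and $L_0$ have the same residues there. Let $l$ be the odd element of $\{r,r+1\}$. Choose $\beta\in\mathbb R$ such that $R_1=R_0+\beta(s+1)^{r-l}$ satisfies
$$
PR_1=(-1)^{(l-1)/2}s^{-l}+O(s^{-l-1})\qquad\text{as }s\to\infty .
$$
Then $H_1=PR_1-L_0$ is stable and strictly proper. As $L_0(i\nu)$ is real, $-\nu\operatorname{Im}H_1(i\nu)\sim\nu^{1-l}$. Hence this quantity is at least $\nu^{-r}/2$ for $\nu\ge j_*\omega_0$, with some integer $j_*\ge1$.

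By (9), we can choose $\beta_j$ with $H_1(ij\omega_0)+P(ij\omega_0)\beta_j=-i$ for $0<j<j_*$. Put $\beta_{-j}=\bar\beta_j$ and, for $\sigma>0$,
$$
R(s)=R_1(s)+\sum_{0<|j|<j_*}\frac{\sigma\beta_j}{s+\sigma-ij\omega_0},\qquad H=PR-L_0 .
$$
As $\sigma\to0$, the sum tends to $\beta_j$ at $s=ij\omega_0$. At $s=i\nu$ it is $O(\sigma/\nu)$, uniformly for $\nu\ge j_*\omega_0$. For small $\sigma$ we therefore have
$$
D(j\omega_0)>0\ \ \text{for all } j\ge1,\qquad D(\nu)\ge\tfrac14\nu^{-r}\ \ \text{for }\nu\ge j_*\omega_0 . \tag{10}
$$

The regulator is a minimal realization of $v=-\varepsilon R\rho$. Absorbing $\varepsilon$ into the sensor, it suffices to treat $\varepsilon=1$ and sufficiently small $\kappa\le1$. The undamped spectral part of $\mathcal A$ has order $q$ and realizes $L_0$, which has McMillan degree $q$. Hence the closed loop with $w=0$ is similar to (5), with $L=PR$. By the steady-state reduction, only requirement 1 remains to be proved.

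*Step 2: two frequency inequalities.* Let
$$
\tau=2\pi/\omega_0,\qquad \Delta(s)=1-\mathrm e^{-s\tau},\qquad \Lambda(s)=s/(s+1)^{r+1}.
$$
There are $\lambda,\delta,c>0$ such that, on the imaginary axis,
$$
D+\lambda|\Delta|^2\ge\delta|\Lambda|^2,\qquad |\Delta L|\le c|\Lambda| . \tag{11}
$$
Indeed, $D$ is even and is $O(\nu^2)$ at zero, so $D/|\Lambda|^2$ and $|\Delta/\Lambda|^2$ extend continuously to all $\nu\in\mathbb R$. The second function vanishes only at the nonzero multiples of $\omega_0$. By (10), the first is positive at those points and has a positive lower bound for large $|\nu|$. Compactness gives the first inequality for large $\lambda$. The second holds because $\Delta$ vanishes at $0$ and at the imaginary poles of $L$, and $L=O(s^{-r})$ at infinity.

*Step 3: a uniform bound.* Write $\xi=(\eta,z)$ and $M=M(t)=\max_{[0,t]}\|\xi\|$. Let $\rho_t$ equal $\rho$ on $[0,t]$ and zero elsewhere. Below, $c$ denotes constants independent of $t$, $\kappa$, $\phi$ and $\xi(0)$. In particular, $|\rho_t|\le c\kappa M$.

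On $[0,t]$, the signal $C_z\dot z$ is the response of $-sH(s)$ to $\rho_t$, plus an exponentially decaying free response. By (6), Parseval's identity and (11),
$$
W(t)-W(0)\le-\delta\|\Lambda\rho_t\|_2^2+\lambda\|\Delta\rho_t\|_2^2+c\kappa M^2 . \tag{12}
$$
Outside $[\tau,t]$, the support of $\Delta\rho_t$ has length at most $2\tau$. For $s\in[\tau,t]$,
$$
|(\Delta\rho_t)(s)|\le\kappa|e(s)-e(s-\tau)| .
$$
Since $\mathrm e^{S\tau}=I$, the undamped free response cancels in this difference, and the impulse response of $\Delta L$ is integrable. Thus
$$
e(s)-e(s-\tau)=-(\Delta L\rho_t)(s)+C_z\big(\mathrm e^{A_zs}-\mathrm e^{A_z(s-\tau)}\big)z(0).
$$
The second inequality in (11) now gives
$$
\|\Delta\rho_t\|_2^2\le c\kappa^2\big(\|\Lambda\rho_t\|_2^2+M^2\big).
$$
Insert this in (12) and use $|\int_0^e\phi|\le c\kappa M^2$. For small $\kappa$,
$$
\|\eta(t)\|^2+\delta\|\Lambda\rho_t\|_2^2\le\|\eta(0)\|^2+c\kappa M^2 . \tag{13}
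$$
Also $\|z(t)\|\le c\|z(0)\|+c\kappa M$, because $A_z$ is Hurwitz. Taking maxima over time gives $M^2\le c\|\xi(0)\|^2+c\kappa M^2$. For small $\kappa$, therefore, $M(t)\le c\|\xi(0)\|$ for all $t$. This proves stability and boundedness.

*Step 4: convergence.* Append the stable filter $\zeta=(s+1)^{-r-1}\rho$ to (5). By (13) and causality, $\dot\zeta=\Lambda\rho$ is square integrable. Its derivative is bounded, so $\dot\zeta\to0$.

Along each solution in the omega-limit set of the augmented trajectory, $\zeta$ is therefore constant. So is $\rho=(d/dt+1)^{r+1}\zeta$. For $\kappa|L(0)|<1$, Lemma 2 shows that $\xi=0$ on this set. Hence $\xi(t)\to0$. ∎

**Remark 3 (Comparison with absolute stability methods).** The function $W$ is of Lur'e–Postnikov type, and the loop in Theorem 1 is negative imaginary [13]. Shi and Manchester [14] study negative imaginary systems in feedback with sign-indefinite static nonlinearities. The loop in Theorem 2 need not be negative imaginary. Its proof combines the Popov term with a delay multiplier in the spirit of Zames and Falb [15]. The idea that a conservative nonlinearity can move energy to frequencies where it is lost is known from targeted energy transfer [16] and nonlinear radiation [17].

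## 5. Exponential regulation from the error magnitude

The previous designs use the exact phase of the plant on $\Omega$ and give no convergence rate. For smaller sensor classes, we now obtain a rate and robustness, with no arithmetic restriction on $\Omega$. We use regulators of the form
$$
\dot\eta=\mathcal S\eta-\varepsilon\big(J\eta+b(t)\rho\big),\qquad v=\Gamma(t)\eta . \tag{14}
$$
Here $\mathcal S$ is skew-symmetric and commutes with $J$. The gain $\Gamma$ is a periodic trigonometric polynomial, and $b$ is bounded and measurable with the same period. Both may be constant.

Let $y_\theta(t)$ be the steady-state response of $P$ to $\Gamma(t)\mathrm e^{\mathcal St}\theta$. The averaged system is
$$
\theta'=-J\theta-\big\langle \mathrm e^{-\mathcal St}b(t)\,\phi(y_\theta(t))\big\rangle, \tag{15}
$$
where the prime denotes differentiation in slow time. The mean exists because each entry is a sum of products of a bounded periodic function and a continuous almost periodic function. The next lemma is a uniform version of classical averaging [18].

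**Lemma 3.** Let Assumption 2 hold. Let $\mathcal G$ be a set of $\kappa$-Lipschitz functions $\mathbb R^p\to\mathbb R$ that vanish at $0$. Suppose that

- $\mathcal G$ is compact for locally uniform convergence and invariant under $\phi\mapsto\phi(a\,\cdot)/a$ for all $a>0$;
- the solutions of (15) tend to zero uniformly over $\|\theta(0)\|\le1$ and $\phi\in\mathcal G$.

Then, for each sufficiently small $\varepsilon>0$, the loop (2), (14) with $w=0$ is globally exponentially stable, uniformly over $\mathcal G$. This persists under sufficiently small perturbations of $(A_{\mathrm c},B,C)$.

*Proof.* The periodic matrix $\Pi(t)=\int_0^\infty\mathrm e^{A_{\mathrm c}s}B\Gamma(t-s)\mathrm e^{-\mathcal Ss}ds$ satisfies $\dot\Pi+\Pi\mathcal S=A_{\mathrm c}\Pi+B\Gamma$. With $z=x-\Pi\eta$,
$$
\dot z=A_{\mathrm c}z+\varepsilon\Pi(J\eta+b\rho),\qquad e=C\Pi\eta+Cz,\qquad y_\theta=C\Pi\mathrm e^{\mathcal St}\theta .
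$$
Set $\xi=(\eta,z)$. Choose $\sigma>0$ such that all solutions of (15) from the unit ball satisfy $\|\theta(\sigma)\|\le1/8$. Let $t_\varepsilon$ be the least multiple of the period with $\varepsilon t_\varepsilon\ge\sigma$. We claim that, for small $\varepsilon$ and all $\phi\in\mathcal G$,
$$
\|\xi(0)\|\le1\quad\Longrightarrow\quad\|\xi(t_\varepsilon)\|\le1/4 . \tag{16}
$$

Otherwise, there are counterexamples $\xi_k$ with $\varepsilon_k\to0$ and $\phi_k\to\phi\in\mathcal G$. By Gronwall's inequality, they are uniformly bounded on $[0,(\sigma+1)/\varepsilon_k]$. On this interval, $z_k(t)=\mathrm e^{A_{\mathrm c}t}z_k(0)+O(\varepsilon_k)$. The functions $\theta_k(s)=\mathrm e^{-\mathcal Ss/\varepsilon_k}\eta_k(s/\varepsilon_k)$ are uniformly Lipschitz, so a subsequence converges uniformly to some $\theta$. With $f(t,\theta)=\mathrm e^{-\mathcal St}b(t)\phi(y_\theta(t))$,
$$
\theta_k(s)=\theta_k(0)-\int_0^s\big(J\theta(s_1)+f(s_1/\varepsilon_k,\theta(s_1))\big)\,ds_1+o(1).
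$$
The map $f$ is Lipschitz in $\theta$, uniformly in $t$. Approximating $\theta$ by step functions, we may replace $f$ by its mean in the limit. Thus $\theta$ solves (15), and $\|\xi_k(t_{\varepsilon_k})\|\to\|\theta(\sigma)\|\le1/8$. This contradiction proves (16).

Now fix $\varepsilon$ and keep the same coordinates. By Gronwall's inequality, (16) holds with $1/2$ in place of $1/4$ for all nearby plants, uniformly in $\phi$. If $\xi$ is a solution for $\phi$, then $\xi/a$ is a solution for $\phi(a\,\cdot)/a$. Hence $\|\xi(t_\varepsilon)\|\le\|\xi(0)\|/2$ for every initial state. Iteration proves exponential stability. ∎

**Theorem 3.** Let $m=p=1$, and let Assumptions 1 and 2 hold.

(a) Some LTI regulator solves the Problem for $\phi(e)=|e|$ if and only if $0\notin\Omega$ and $P(i\omega)\ne0$ for all $\omega\in\Omega$.

(b) Suppose that $0\notin\Omega$ and $P(i\nu)\ne0$ for every nonzero integer combination $\nu$ of elements of $\Omega$. Then, for any $0<\mu\le\kappa$, one LTI regulator solves the Problem for all $\phi\in\mathcal F_{\kappa,\mu}$.

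In both cases, the regulator can be chosen so that $e\to0$ exponentially, also after sufficiently small perturbations of $(A_{\mathrm c},B,C)$.

*Proof.* Necessity in (a) follows from Lemma 1. For sufficiency, take $\mathcal G=\{|\cdot|\}$ in case (a) and $\mathcal G=\mathcal F_{\kappa,\mu}$ in case (b). Both sets are compact and scale invariant.

We first show that, for each $\phi\in\mathcal G$ and nonzero $y\in\mathcal Y$, some $\nu>0$ satisfies
$$
P(i\nu)\ne0,\qquad \langle\phi(y)\mathrm e^{-i\nu t}\rangle\ne0 . \tag{17}
$$
Recall that $y$ takes both signs. In case (a), $|y|$ equals $y$ on one interval and $-y$ on another, so it is not analytic. It is therefore not a trigonometric polynomial and has infinitely many nonzero Fourier coefficients, whereas $P$ has finitely many zeros. In case (b), $\phi(y)$ is not constant. Uniform approximation of $\phi$ by polynomials shows that its frequencies are integer combinations of elements of $\Omega$. This proves (17).

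The coefficient in (17) is continuous in $(\phi,y)$. The product of $\mathcal G$ and the unit sphere of $\mathcal Y$ is compact. By scale invariance, $\nu$ can therefore always be taken from one finite set $\mathcal N\subset(0,\infty)$ on which $P(i\nu)\ne0$. This set may meet $\Omega$.

Let $S_{\mathcal N}$ be skew-symmetric with simple eigenvalues $\pm i\mathcal N$, and let $(S_{\mathcal N},\Xi_{\mathcal N})$ be a controllable single-input pair. In (14), take
$$
\mathcal S=\begin{bmatrix}S&0\\0&S_{\mathcal N}\end{bmatrix},\quad J=\begin{bmatrix}0&0\\0&I\end{bmatrix},\quad b=\begin{bmatrix}\Xi\\\Xi_{\mathcal N}\end{bmatrix},\quad \Gamma=b^\top\mathcal S^{-1}P(\mathcal S)^{-1}.
$$
Then $y_\theta=b^\top\mathcal S^{-1}\mathrm e^{\mathcal St}\theta$ and $\dot y_\theta=\theta^\top\mathrm e^{-\mathcal St}b$. The product $\dot y_\theta\phi(y_\theta)$ is the derivative of a bounded function, so its mean is zero. Along (15),
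$$
\tfrac12\big(\|\theta\|^2\big)'=-\|J\theta\|^2-\langle\dot y_\theta\,\phi(y_\theta)\rangle=-\|J\theta\|^2 .
$$
If $J\theta\equiv0$ along a solution, then $y_\theta\in\mathcal Y$ and $\langle\mathrm e^{-S_{\mathcal N}t}\Xi_{\mathcal N}\phi(y_\theta)\rangle=0$. By controllability, all Fourier coefficients of $\phi(y_\theta)$ on $\mathcal N$ vanish. Hence $y_\theta=0$ by (17), and so $\theta=0$.

LaSalle's principle shows that $\|\theta\|$ decreases to zero. By Dini's theorem, the convergence is uniform over $\|\theta(0)\|\le1$ and $\phi\in\mathcal G$. Lemma 3 now applies. The free motions with $J\eta=0$ produce every $v\in\mathcal Y$, and $P(i\omega)\ne0$ is an open condition. The steady-state reduction completes the proof. ∎

**Example 2.** Let $\Omega=\{1\}$. The plant $P(s)=(1-s)/(s+1)^4$ has an unstable zero and relative degree three, yet one LTI regulator works for all of $\mathcal F_\kappa$. The plant $P(s)=(s^2+4)/(s+1)^3$ admits no such regulator, because it blocks the second harmonic. By Theorem 3, it can still be regulated exponentially from $|e|$.

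## 6. Non-zero equilibria and vector errors

By Lemma 1, an LTI regulator driven by $\|e\|$ cannot track arbitrary constants or arbitrary vector references. Periodic gains remove both restrictions. As in [5, 7, 8], we use a probing signal that vanishes with the error. Its amplitude is produced here by a linear filter.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $0\in\Omega$ allowed, and let $\rho=\|e\|$. Suppose that $\operatorname{rank}P(i\omega)=m$ for all $\omega\in\Omega$. There is a linear regulator of order $mq+1$, with bounded periodic coefficients, that has the following properties.

(a) For $w=0$, the origin is globally exponentially stable.

(b) Whenever (2) has a zero-error solution $(x_{\mathrm{ss}},v_{\mathrm{ss}})\in\mathcal Y^n\times\mathcal Y^m$, both $x-x_{\mathrm{ss}}$ and $e$ tend to zero exponentially from every initial state.

If $p=m$, this regulator solves the Problem, also after sufficiently small perturbations of $(A_{\mathrm c},B,C)$.

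*Proof.* Let $\mathcal S_0=S\otimes I_m$ and $\Gamma_0=\Xi^\top\otimes I_m$. Write the steady-state response to $\Gamma_0\mathrm e^{\mathcal S_0t}\vartheta$ as $\Psi(t)\vartheta$, where $\Psi(t)=\Psi_0\mathrm e^{\mathcal S_0t}$. By the rank condition, $\Psi\vartheta\equiv0$ only if $\vartheta=0$. Put $h=\|\Psi_0\|$.

*Step 1: the probing signal.* Fix $\nu>2\max\Omega$, and let $\mathcal W\subset\mathbb C^p$ be the span of the ranges of $P$ on the imaginary axis. Since $P$ is rational, the ranges at any infinite set of such points also span $\mathcal W$. We can therefore choose, one at a time, distinct odd integers $j_k>0$ and vectors $v_k\in\mathbb C^m$ such that the vectors $d_k=P(ij_k\nu)v_k$ form a basis of $\mathcal W$. Set
$$
v_{\mathrm d}=\operatorname{Re}\sum_kv_k\mathrm e^{ij_k\nu t},\qquad d=\operatorname{Re}\sum_kd_k\mathrm e^{ij_k\nu t},\qquad \hat d=d/\|d\|,
$$
with $\hat d=0$ at the isolated zeros of $d$. Both $d$ and $\hat d$ change sign under a shift by $\pi/\nu$. They thus contain only odd multiples of $\nu$, and
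$$
\langle\Psi^\top d\rangle=\langle\Psi^\top\hat d\rangle=0 . \tag{18}
$$

The matrix $\Sigma=\langle\Psi^\top\hat d\hat d^\top\Psi\rangle$ is positive definite. To see this, suppose that $\vartheta^\top\Sigma\vartheta=0$, so that $d^\top\Psi\vartheta\equiv0$. Write $\Psi\vartheta=\sum_{\omega\in\pm\Omega}y_\omega\mathrm e^{i\omega t}$ with $y_\omega\in\mathcal W$. The frequencies $\omega\pm j_k\nu$ are distinct, so $\bar d_k^\top y_\omega=0$ for all $k$ and $\omega$. Hence every $y_\omega$ vanishes and $\vartheta=0$. Let $\lambda>0$ be the least eigenvalue of $\Sigma$.

*Step 2: the error in linearizing the norm.* For $y=\Psi\vartheta+\alpha d$ with $\alpha\in\mathbb R$, define
$$
g=\|y\|-\hat d^\top y\ge0,\qquad \bar g(\vartheta,\alpha)=\langle g\rangle .
$$
The function $\bar g$ is Lipschitz and positively homogeneous. By the triangle inequality, it is nonincreasing in $\alpha$. For $\|\vartheta\|=1$ and $\alpha\ge0$, we have $g\le2h$ everywhere, and $g\le h^2/(\alpha\|d\|)$ wherever $\alpha\|d\|\ge2h$. Dominated convergence over one period of $d$ shows that $\bar g\to0$ as $\alpha\to\infty$, uniformly in such $\vartheta$.

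Choose $\beta>0$ such that $\bar g(\vartheta,\beta)\le\lambda/(2h)$ for $\|\vartheta\|=1$. Then, for some $c>0$ and all $(\vartheta,\alpha)$,
$$
\bar g(\vartheta,\alpha)\le\frac{\lambda}{2h}\|\vartheta\|+c\max\{\beta\|\vartheta\|-\alpha,\,0\}. \tag{19}
$$

*Step 3: the regulator.* Consider
$$
\begin{aligned}
\dot\eta&=\mathcal S_0\eta-\varepsilon\Psi_0^\top\hat d(t)\rho,\\
\dot\alpha&=\varepsilon\big(\beta h\,(\rho-\langle\|d\|\rangle\alpha)-\lambda\alpha\big),\\
v&=\Gamma_0\eta+v_{\mathrm d}(t)\alpha .
\end{aligned} \tag{20}
$$
This has the form (14). Using $\|y\|=\hat d^\top\Psi\vartheta+\alpha\|d\|+g$ and (18), its averaged system is
$$
\vartheta'=-\Sigma\vartheta-\langle\Psi^\top\hat d\,g\rangle,\qquad \alpha'=-\lambda\alpha+\beta h\bar g .
$$
Since $g\ge0$, we have, almost everywhere,
$$
\|\vartheta\|'\le-\lambda\|\vartheta\|+h\bar g,\qquad (\beta\|\vartheta\|-\alpha)'\le-\lambda(\beta\|\vartheta\|-\alpha).
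$$
By the second inequality, the last term of (19) decays exponentially. The first inequality and (19) then give exponential decay of $\vartheta$, hence of $\bar g$, and finally of $\alpha$. These estimates are uniform on the unit ball. Lemma 3 with $\mathcal G=\{\|\cdot\|\}$ proves (a) and its persistence under perturbations.

With $\rho=\alpha=0$, regulator (20) produces every $v\in\mathcal Y^m$. The steady-state reduction gives the remaining claims. ∎

**Remark 4 (Non-zero equilibrium with unknown equilibrium input).** In the problem of [1, Section 5], $m=1$, $0\in\Omega$ and $e=x-x_{\mathrm e}$. It is assumed that $AZ(x_{\mathrm e})+Bu_{\mathrm e}+Ew=0$ for an unknown input $u_{\mathrm e}$. If Assumption 2 holds and $B\ne0$, then $P(i\omega)=(i\omega I-A_{\mathrm c})^{-1}B\ne0$ and $v_{\mathrm{ss}}=u_{\mathrm e}-KZ(x_{\mathrm e})\in\mathcal Y$. Regulator (20), driven by the distance $\|x-x_{\mathrm e}\|$, therefore gives global exponential convergence to $x_{\mathrm e}$.

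## 7. Conclusion and Future Work

For the SISO plants considered here, a linear internal model does not need the sign of the error unless the exosystem has a constant mode. Under the conditions of Theorem 1 or 2, it needs only a Lipschitz bound on an otherwise unknown admissible sensor. For harmonic exosignals, the exact further requirement is that the plant block no harmonic. Under a rank condition, periodic gains extend regulation from the error magnitude to constants and vector errors.

*Future work.* For incommensurate frequencies and the full class $\mathcal F_\kappa$, we have proved sufficiency only under Assumption 3, and a characterization for general plants remains open. All results assume known frequencies, noise-free readings, and exact cancellation of the relevant nonlinearities. Relaxing these assumptions is also open.

## References

[1] Y. Liu, M. Guo, Data-driven nonlinear output regulation via data-enforced incremental passivity, arXiv:2506.06079.

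[2] B. A. Francis, W. M. Wonham, The internal model principle of control theory, Automatica 12 (1976).

[3] E. J. Davison, The robust control of a servomechanism problem for linear time-invariant multivariable systems, IEEE Trans. Automat. Control 21 (1976).

[4] A. Pavlov, L. Marconi, Incremental passivity and output regulation, Systems Control Lett. 57 (2008).

[5] J.-M. Coron, On the stabilization of controllable and observable systems by an output feedback law, Math. Control Signals Systems 7 (1994).

[6] L. Brivadis, J.-P. Gauthier, L. Sacchelli, U. Serres, New perspectives on output feedback stabilization at an unobservable target, arXiv:2011.12395.

[7] O. Kjellqvist, Minimax dual control with finite-dimensional information state, arXiv:2312.05156.

[8] R. Suttner, Stabilization of control-affine systems by local approximations of trajectories, arXiv:1805.05991.

[9] C. T. Yilmaz, M. Diagne, M. Krstic, Perfect tracking of time-varying optimum by extremum seeking, preprint, 2024.

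[10] C. Corduneanu, Almost Periodic Functions, 2nd ed., Chelsea, 1989.

[11] C. De Persis, M. Rotulo, P. Tesi, Learning controllers from data via approximate nonlinearity cancellation, IEEE Trans. Automat. Control 68 (2023).

[12] R. F. Brammer, Controllability in linear autonomous systems with positive controllers, SIAM J. Control 10 (1972).

[13] A. Lanzon, I. R. Petersen, Stability robustness of a feedback interconnection of systems with negative imaginary frequency response, IEEE Trans. Automat. Control 53 (2008).

[14] K. Shi, I. R. Manchester, Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping, arXiv:2605.06097.

[15] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).

[16] A. F. Vakakis et al., Nonlinear Targeted Energy Transfer in Mechanical and Structural Systems, Springer, 2008.

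[17] A. I. Komech, A. A. Komech, Global attractor for a nonlinear oscillator coupled to the Klein–Gordon field, Arch. Ration. Mech. Anal. 185 (2007).

[18] J. A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.
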